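# On the complexity and semi-convergence of sequential splitting methods for sums of positive semidefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a coefficient matrix be the sum of a known positive definite term and $m$ non-Hermitian positive semidefinite terms that are available only through matrix-vector products and have known bounds on their norms and sector angles. We determine, up to constant factors, how many products with each term are necessary and sufficient for a prescribed accuracy. The result concerns the worst case in large dimension, and deterministic methods that fix the order of the products in advance and use each term at least about once per digit. The constants depend only on the largest angle below $\pi/2$, and not on $m$. For terms with angles below $\pi/2$, the penalty for being non-Hermitian enters through a maximum rather than a sum. Hence, for many such terms of equal size, the complexity has the order of the conjugate gradient bound, without adjoints. For a positive angle this is polynomially better than every deterministic method that multiplies by the whole sum. A restarted version is semi-convergent for every consistent singular system with positive semidefinite terms, given a lower bound on the smallest nonzero singular value.

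**Keywords** Singular linear system · Non-Hermitian matrix · Sectorial matrix · Splitting iteration method · Semi-convergence · Lower complexity bound · Krylov subspace method

**Mathematics Subject Classification** 65F10 · 65Y20 · 15A60

## 1 Introduction

We study the iterative solution of the non-Hermitian, possibly singular, system

$$Ax=b,\qquad A=A_0+A_1+\cdots+A_m\in\mathbf C^{n\times n},\tag{1.1}$$

in which every term is positive semidefinite, i.e., $\mathcal H(A_j)=\frac12(A_j+A_j^*)\succeq0$. Shifted systems with $A_0$ are assumed easy to solve, and $A_0=0$ is allowed in the singular case. The other terms can only be multiplied by vectors.

The best-known instance is the Hermitian and skew-Hermitian splitting $A=\mathcal H(A)+\mathcal S(A)$, which underlies the HSS iteration of Bai, Golub and Ng [3]. For singular $A$, Bai [1] proved that HSS is semi-convergent if

$$\operatorname{null}(A)=\operatorname{null}(\mathcal H(A)),\tag{1.2}$$

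and that its rate obeys the conjugate gradient (CG) bound for $\mathcal H(A)$. He proposed extending the theory to other splittings. However, HSS obtains the CG rate by solving two shifted systems per step. When can a splitting deliver this rate with products alone, and how often must each term be applied?

Condition (1.2) says exactly that the numerical range lies in a sector $|\arg z|\le\theta<\pi/2$. For such matrices with condition number $\kappa$, Krylov methods without adjoints need about $\kappa^{\pi/(2\pi-2\theta)}$ products per digit in the worst case; see Beckermann [5] and Chen et al. [6]. For $\theta>0$ this exceeds $\sqrt\kappa$ by a power of $\kappa$.

For splittings, Chen and Wei [7] obtained the order $\sqrt\kappa$ without the Hermitian solve. The sliding methods of Lan and Ouyang [10] and of Kovalev and Borodich [9] apply gradient terms and general monotone terms at different frequencies, which here corresponds to the angles $0$ and $\pi/2$. For sums of equally smooth convex functions, Woodworth and Srebro [16] proved that deterministic term-by-term access gives no gain in order, although cyclic methods can gain a constant factor over gradient descent [13]. Randomized methods [4,17] can be faster for large $m$ and lie outside our model.

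In this paper we treat arbitrary angles and any number of terms. Suppose that $\mathcal H(A_0)\succeq aI$ with $a>0$, and that $A_j$ has norm at most $L_j$, has angle at most $\theta_j$, and is applied $k_j\ge1$ times. Put $J=\{j:\theta_j<\pi/2\}$ and

$$F(\tau)=\max_{j\in J}L_j\Big(\frac{\tau}{k_j}\Big)^{2-2\theta_j/\pi}+\sum_{j\in J}L_j\Big(\frac{\tau}{k_j}\Big)^{2}+\sum_{j\notin J}L_j\frac{\tau}{k_j}.\tag{1.3}$$

Let $F(\tau_\star)=a$, and assume $\tau_\star\le\min_jk_j$. We prove that the best worst-case relative error of a deterministic method with a predetermined order of products lies between

$$\tfrac13e^{-16\tau_\star}\qquad\text{and}\qquad\frac{2}{e^{c\tau_\star}-1},\tag{1.4}$$

where $c>0$ depends only on $\max_{j\in J}\theta_j$.

Thus the terms that satisfy (1.2) accumulate as if they were Hermitian, and the Krylov exponent is paid for only one of them. The other terms accumulate linearly. For $m$ terms of norm $L$ and angle $\pi/4$, with $\kappa=mL/a\ge1$, the optimal number of sweeps through the terms per digit has the order $\kappa^{1/2}+(\kappa/m)^{2/3}$. Multiplying by the whole sum requires the order $\kappa^{2/3}$.

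Section 3 constructs the method and proves its convergence and semi-convergence. Section 4 proves the lower bound. Sections 5 and 6 give the comparison with Krylov methods and some examples. We count only matrix-vector products, and we work in exact arithmetic.

## 2 Notations and concepts

We write $\langle u,v\rangle=v^*u$, use $\|\cdot\|$ for the Euclidean norm, and put $\|v\|_M^2=v^*Mv$ for $M\succeq0$. Let $H=\mathcal H(A)$ and $H_j=\mathcal H(A_j)$.

For $L>0$ and $0\le\theta\le\pi/2$, let $\mathcal M(L,\theta)$ be the class of matrices with norm at most $L$ and numerical range in the closed sector $|\arg z|\le\theta$. It contains the zero matrices and is closed under direct sums, compressions and unitary similarities. We always assume $A_j\in\mathcal M(L_j,\theta_j)$ for $1\le j\le m$, and set

$$\nu_j=1-\frac{2\theta_j}{\pi},\qquad\beta_j=\frac1{1+\nu_j},\qquad\bar\theta=\max_{j\in J}\theta_j .$$

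Empty maxima are zero. Note that $F(c\tau)\le cF(\tau)$ for $0\le c\le1$. The following fact is standard.

**Lemma 2.1** *A positive semidefinite matrix $B$ belongs to some $\mathcal M(L,\theta)$ with $\theta<\pi/2$ if and only if $\operatorname{null}(B)=\operatorname{null}(\mathcal H(B))$. In that case*

$$|\langle Bu,v\rangle|\le\sec\theta\,\|u\|_{\mathcal H(B)}\|v\|_{\mathcal H(B)}.$$

*Proof* The sector condition reads $\pm\imath\,\mathcal S(B)\preceq\tan\theta\,\mathcal H(B)$. Equivalently, $B=\mathcal H(B)^{1/2}(I+\imath C)\mathcal H(B)^{1/2}$ with $C=C^*$ and $\|C\|\le\tan\theta$. Such a factorization exists for some Hermitian $C$ exactly when $\mathcal S(B)$ vanishes on $\operatorname{null}(\mathcal H(B))$. Finally, $\|I+\imath C\|\le\sec\theta$. □

A *sequential method* has a fixed order $(j_1,\dots,j_N)$, in which the index $j$ occurs $k_j$ times. It is given $A_0$ and $b$. At step $p$ it chooses a vector, as an arbitrary deterministic function of everything it has seen, and receives the product of $A_{j_p}$ with that vector. It then returns a vector $\bar x$. When $H\succ0$, its *relative error* is $\|\bar x-x_\star\|_H/\|x_\star\|_H$, where $x_\star=A^{-1}b$. GMRES, with the products with $A$ formed term by term, is such a method.

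An iteration for a consistent singular system is *semi-convergent* if it converges to a solution from every initial vector.

## 3 The convergence and semi-convergence of the SMS iteration method

The method combines a schedule, three filters for each term, and a scalar matrix $\Gamma$. The use of frequency-domain inequalities with exponential weights follows Lessard, Recht and Packard [11]. The filter $\chi$ below is a reflection term like that of Malitsky and Tam [12].

**The schedule.** Fix $0<\tau\le\frac14\min_jk_j$, and let $N=\sum_jk_j$. List the pairs $(j,l)$, $1\le l\le k_j$, by increasing time $(l-1)/k_j$, breaking ties by increasing $j$. Let $p(j,l)$ be the position of $(j,l)$, and let $t_p$ be the time at position $p$. Put $p(j,k_j+1)=N+1$, $t_{N+1}=1$, and

$$T_p=e^{2\tau t_p},\qquad\omega_p=T_{p+1}-T_p\ge0 .$$

When discussing a single term we suppress the index $j$ and write

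$$r=\tau/k,\qquad\rho=e^{-r},\qquad s=1-\rho^2,\qquad\mu_l=s\rho^{-2l}\quad(l\in\mathbf Z).$$

Then $\rho^{-2}\le2$, $s\le2r$ and $\sum_{i\le l}\mu_i=\rho^{-2l}$. The block $B_l=\{p:p(j,l)\le p<p(j,l+1)\}$ satisfies $\sum_{p\in B_l}\omega_p=\mu_l$. The positions before $B_1$ have $\omega_p=0$.

**The filters.** Let

$$\lambda(\zeta)=\frac{s}{1-\rho^2\zeta},\qquad\varphi=\lambda^{\nu},\qquad\chi=s^{\nu}(1-\zeta),\qquad\psi=\zeta\lambda^2 .$$

We write $(\varphi*h)_l=\sum_{i\ge0}\varphi_ih_{l-i}$ for convolution with the Taylor coefficients. Given $x_0=0,x_1,\dots,x_N$, put $h_l=A_jx_{p(j,l)-1}$ for $1\le l\le k$, and $h_l=0$ for $l\le0$. Let $f_{j,p}$ be the sum of all applicable contributions, for $1\le l\le k$, from the list

$$\begin{cases}\omega_p(\psi*h)_l,&\text{if }p\in B_l,\\ \mu_l(\chi*h)_l,&\text{if }p=p(j,l),\\ \mu_l((\varphi-\chi-\psi)*h)_l,&\text{if }p=p(j,l)-1.\end{cases}\tag{3.5}$$

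Since $\varphi-\chi-\psi$ vanishes at $0$, the last line involves only $h_1,\dots,h_{l-1}$, and it is zero for $l=1$. Hence $f_{j,p}$ uses only products at positions up to $p$.

**The matrix $\Gamma$.** For arbitrary vectors $e_0,\dots,e_N$ and $1\le l\le k$, define

$$y_l=e_{p(j,l)-1},\qquad d_l=e_{p(j,l)}-y_l,\qquad o_l=\frac1{\mu_l}\sum_{p\in B_l}\omega_pe_p-y_l .$$

For $l\le0$ put $y_l=e_0$ and $d_l=o_l=0$. Let $u_l=\sum_{i=l}^ko_i$, and define

$$G_j(e)=\begin{cases}2\pi L_j\sec^2\theta_j\displaystyle\sum_{l\le k}\mu_l\big(2s^\nu\|d_l\|^2+s^2\|u_l\|^2\big),&j\in J,\\[2ex] L_j\displaystyle\sum_{l\le k}\mu_l\big(\|y_l-y_{l-1}\|^2+\|d_l\|^2+2s\|y_l\|^2+2s\|u_l\|^2\big),&j\notin J.\end{cases}\tag{3.6}$$

Put $e_{N+1}=0$ and $\Delta_p=e_p-e_{p-1}$. Every vector in (3.6) is a real linear combination of the $\Delta_p$. Therefore

$$G(e):=\sum_jG_j(e)=\sum_{p,q=1}^{N+1}\Gamma_{pq}\langle\Delta_p,\Delta_q\rangle$$

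for a real symmetric positive semidefinite matrix $\Gamma$. It depends only on $\tau$ and the numbers $k_j,L_j,\theta_j$.

We can now state the *sequential multi-term splitting* (**SMS**) iteration.

**The SMS Iteration Method.** Let $x_0=0$. For $p=1,\dots,N$, form the product scheduled at position $p$ and compute $x_p$ from

$$2aT_p(x_p-x_{p-1})+v_p-v_{p+1}+\omega_pA_0x_p+\sum_{j=1}^mf_{j,p}=\omega_pb,\tag{3.7}$$

where $v_p=2\sum_{q<p}\Gamma_{pq}(x_q-x_{q-1})$. Return

$$\bar x=\frac1{e^{2\tau}-1}\sum_{p=1}^N\omega_px_p .$$

The method uses $k_j$ products with $A_j$. The coefficient of $x_p$ in (3.7) is

$$2(aT_p-\Gamma_{p+1,p})I+\omega_pA_0.\tag{3.8}$$

No system has to be solved if $\omega_p=0$ or if $A_0$ is a multiple of $I$.

The first lemma explains the maximum in (1.3). A term with $j\in J$ makes its large contribution only at its own positions, and no two terms share a position.

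**Lemma 3.1** *For $1\le p\le N+1$ we have $\Gamma_{pp}\le32\pi\sec^2\bar\theta\;F(\tau)\,T_p$.*

*Proof* The entry $\Gamma_{pp}$ is the value of $G$ at the scalar sequence with $e_q=1$ for $q<p$ and $e_q=0$ for $q\ge p$. Fix $j$, and let $l\in\{0,\dots,k\}$ be the number of its products at positions up to $p$. Then $\rho^{-2l}\le2T_p$, and the following hold:

- $y_i=1$ for $i\le l$, and $y_i=0$ for $l<i\le k$;
- $o_i=0$ for $i\ne l$ and $|o_l|\le1$, so $|u_i|\le1$ for $i\le l$ and $u_i=0$ for $i>l$;
- all $d_i$ vanish unless position $p$ carries a product with $A_j$, in which case only $d_l=-1$ is nonzero.

Let $\delta_j=1$ if position $p$ carries a product with $A_j$, and $\delta_j=0$ otherwise. For $j\in J$,

$$G_j\le4\pi L_j\sec^2\theta_j\,(2\delta_js^{1+\nu}+s^2)\,T_p\le32\pi L_j\sec^2\theta_j\,(\delta_jr^{1+\nu}+r^2)\,T_p .$$

For $j\notin J$,

$$G_j\le L_j(\mu_{l+1}+\mu_l+4s\rho^{-2l})\le28L_j\,r\,T_p.$$

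Since at most one $\delta_j$ is nonzero, summation gives the claim. □

**Lemma 3.2** *Let $x_0=0$, let $x_1,\dots,x_N$ and $z$ be arbitrary, and put $e_p=x_p-z$ for $0\le p\le N$. Then*

$$\operatorname{Re}\sum_{p=1}^N\langle f_{j,p}-\omega_pA_jz,e_p\rangle\ge-G_j(e)-\|z\|_{H_j}^2.\tag{3.9}$$

*For $j\in J$, this remains true when $L_j\|\cdot\|^2$ in (3.6) is replaced by $\|\cdot\|_{H_j}^2$.*

*Proof* By (3.5),

$$\sum_p\langle f_{j,p},e_p\rangle=\sum_{l=1}^k\mu_l\big[\langle(\varphi*h)_l,y_l\rangle+\langle(\chi*h)_l,d_l\rangle+\langle(\psi*h)_l,o_l\rangle\big].$$

We have $h_l=A_j(y_l+z)$ for all $l\le k$. Also $\varphi(1)=\psi(1)=1$, $\chi(1)=0$ and $\sum_{l\le0}\mu_l=1$. Hence the left side of (3.9) equals $\operatorname{Re}W-\|z\|^2_{H_j}$, where

$$W=\sum_{l\le k}\mu_l\big[\langle A_j(\varphi*y)_l,y_l\rangle+\langle A_j(\chi*y)_l,d_l\rangle+\langle A_j(\psi*y)_l,o_l\rangle\big].$$

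For $|\zeta|=1$ put $Y(\zeta)=\sum_{l\le k}\rho^{-l}y_l\zeta^l$, and define $D,O,U$ in the same way from $d_l,o_l,u_l$. Write $\hat\varphi(\zeta)=\varphi(\zeta/\rho)$, and similarly for the other filters. All these series converge absolutely. With $\int$ denoting the mean over the unit circle, Parseval's identity gives

$$W=s\int\big[\hat\varphi\langle A_jY,Y\rangle+\hat\chi\langle A_jY,D\rangle+\hat\psi\langle A_jY,O\rangle\big].\tag{3.10}$$

Let $w=|1-\rho\zeta|\le2$. Since $U=O/(1-\rho\bar\zeta)$, we have

$$|\hat\lambda|=\frac sw\le2,\qquad|\hat\chi|=\frac{s^\nu w}{\rho},\qquad|\hat\psi|=\frac{|\hat\lambda|^2}{\rho},\qquad|\hat\lambda|\,\|O\|=s\|U\| .$$

*Case (i): $j\in J$.* Let $\xi=|\arg\hat\lambda|<\pi/2$. From $2\operatorname{Re}(1-\rho\zeta)=w^2+s$ we get $2\cos\xi=w+|\hat\lambda|$. Since $\theta=(1-\nu)\pi/2$, concavity of the sine gives

$$\frac{\cos(\nu\xi+\theta)}{\cos\theta}=\frac{\sin(\nu(\pi/2-\xi))}{\sin(\nu\pi/2)}\ge1-\frac{2\xi}\pi\ge\frac2\pi\cos\xi .$$

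The sector condition therefore yields

$$\operatorname{Re}\big(\hat\varphi\langle A_jY,Y\rangle\big)\ge K\|Y\|_{H_j}^2,\qquad K=\frac1\pi|\hat\lambda|^\nu\big(w+|\hat\lambda|\big).$$

Keeping only the first, respectively the second, summand in $K$, we obtain

$$\frac{|\hat\chi|^2}{K}\le\frac{\pi s^\nu w^{1+\nu}}{\rho^2}\le8\pi s^\nu,\qquad\frac{|\hat\psi|^2}{K}\le\frac{\pi|\hat\lambda|^{3-\nu}}{\rho^2}\le4\pi|\hat\lambda|^2 .$$

Apply Lemma 2.1 to the last two terms of (3.10) and minimize over $\|Y\|_{H_j}$. The real part of the integrand is then at least

$$-\frac{\sec^2\theta}{2K}\big(|\hat\chi|^2\|D\|_{H_j}^2+|\hat\psi|^2\|O\|_{H_j}^2\big)\ge-2\pi\sec^2\theta\,\big(2s^\nu\|D\|_{H_j}^2+s^2\|U\|_{H_j}^2\big).$$

Parseval's identity gives the refined assertion, and $H_j\preceq L_jI$ gives (3.9).

*Case (ii): $j\notin J$.* Now $\varphi=1$, so the first part of $W$ has nonnegative real part. Since $\chi=1-\zeta$, the second part has modulus at most $L_j\sum_l\mu_l\|y_l-y_{l-1}\|\,\|d_l\|$. The third has modulus at most

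$$\frac{2s^2L_j}{\rho}\int\|Y\|\,\|U\|\le2sL_j\sum_{l\le k}\mu_l\big(\|y_l\|^2+\|u_l\|^2\big).$$

Thus $\operatorname{Re}W\ge-G_j(e)$. □

**Theorem 3.3** *Let $\mathcal H(A_0)\succeq aI$ with $a>0$, and suppose that*

$$0<\tau\le\tfrac14\min_jk_j,\qquad101\,F(\tau)\le a\cos^2\bar\theta.\tag{3.11}$$

*Then the SMS iteration is well defined, and*

$$\|\bar x-x_\star\|_H\le\frac{2}{e^\tau-1}\,\|x_\star\|_H .$$

*Proof* As $32\pi<101$, Lemma 3.1 gives $\Gamma_{pp}<aT_p$ for all $p$. Hence

$$2\Gamma_{p+1,p}\le\Gamma_{pp}+\Gamma_{p+1,p+1}<2aT_p+a\omega_p ,$$

so the matrix (3.8) is positive definite.

Fix $z$, and put $e_p=x_p-z$ for $p\le N$ and $e_{N+1}=0$. Summation by parts, with $T_1=1$ and $v_1=0$, gives

$$\operatorname{Re}\sum_{p=1}^N2aT_p\langle\Delta_p,e_p\rangle=a\sum_{p=1}^{N+1}T_p\|\Delta_p\|^2-a\sum_{p=1}^N\omega_p\|e_p\|^2-a\|z\|^2$$

and

$$\operatorname{Re}\sum_{p=1}^N\langle v_p-v_{p+1},e_p\rangle=\operatorname{Re}\sum_{p=1}^{N+1}\langle v_p,\Delta_p\rangle=G(e)-\sum_{p=1}^{N+1}\Gamma_{pp}\|\Delta_p\|^2 .$$

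Subtract $\omega_pAz$ from both sides of (3.7), take the inner product with $e_p$, and sum over $p$. Use these two identities, (3.9), $\Gamma_{pp}<aT_p$ and $\operatorname{Re}\langle A_0e_p,e_p\rangle\ge a\|e_p\|^2$. The form $G(e)$ cancels, and we obtain

$$(e^{2\tau}-1)\operatorname{Re}\langle Az-b,\bar x-z\rangle\le a\|z\|^2+\sum_{j\ge1}\|z\|_{H_j}^2\le\|z\|_H^2 .$$

Choose $z=x_\star+\eta(\bar x-x_\star)$ with $\eta=(1-e^{-\tau})/2$. The left side becomes $\sinh^2\tau\,\|\bar x-x_\star\|_H^2$. Therefore $(\sinh\tau-\eta)\|\bar x-x_\star\|_H\le\|x_\star\|_H$, and $\sinh\tau-\eta=(e^\tau-1)/2$. □

For sparse or low-rank terms, $\sum_jL_j$ may be far larger than $\|\sum_jH_j\|$. The smaller quantity can be used at the price of a logarithm.

**Theorem 3.4** *Let all $A_j$, $j\ge1$, belong to $\mathcal M(L,\theta)$ with $\theta<\pi/2$, let all $k_j$ equal $k$, and let $\|\sum_{j\ge1}H_j\|\le\gamma$. Put $R=1+\lfloor\log_2m\rfloor$. If $\Gamma$ is defined from the form (3.13) below, then Theorem 3.3 holds with $F$ replaced by*

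$$\widetilde F(\tau)=L(\tau/k)^{1+\nu}+R^2\gamma\,(\tau/k)^2.\tag{3.12}$$

*Proof* We use the dyadic decomposition of Rademacher and Menshov. Here $p(j,l)=(l-1)m+j$, and $\omega_p\neq0$ only when $m$ divides $p$. Restoring the index $j$, we thus have $o_{j,l}=\sum_{i=j}^m\Delta_{(l-1)m+i}$ for $1\le l\le k$. For $Q\subseteq\{1,\dots,m\}$ put

$$u_{Q,l}=\sum_{l'=\max(l,1)}^k\ \sum_{i\in Q}\Delta_{(l'-1)m+i},$$

so that $u_{j,l}=u_{\{j,\dots,m\},l}$.

Let $\mathcal Q$ consist of the sets $\{m-(i+1)2^g+1,\dots,m-i2^g\}$, with integers $i,g\ge0$, that are contained in $\{1,\dots,m\}$. Each set $\{j,\dots,m\}$ is a disjoint union of at most $R$ members of $\mathcal Q$. Consequently

$$\sum_j\|u_{j,l}\|_{H_j}^2\le R\sum_{Q\in\mathcal Q}\sum_j\|u_{Q,l}\|_{H_j}^2\le R\gamma\sum_{Q\in\mathcal Q}\|u_{Q,l}\|^2 .$$

By the refined assertion of Lemma 3.2, the sum over $j$ of the inequalities (3.9) holds with

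$$G(e)=2\pi\sec^2\theta\sum_{l\le k}\mu_l\Big(2Ls^\nu\sum_j\|d_{j,l}\|^2+R\gamma s^2\sum_{Q\in\mathcal Q}\|u_{Q,l}\|^2\Big).\tag{3.13}$$

Each index belongs to at most $R$ members of $\mathcal Q$. The computation in Lemma 3.1 therefore gives $\Gamma_{pp}\le32\pi\sec^2\theta\,\widetilde F(\tau)T_p$. These two facts and $\Gamma\succeq0$ are all that the proof of Theorem 3.3 uses. □

For singular systems we use SMS inside the proximal point iteration [15]. Let $\sigma(A)$ be the smallest nonzero singular value of $A\ne0$.

**The Restarted SMS Iteration Method.** Given $x^{(i)}$, apply SMS with $\tau=5$, and with $A_0+aI$ in place of $A_0$, to

$$(A+aI)w=b-Ax^{(i)}.$$

If $\bar w$ is the output, set $x^{(i+1)}=x^{(i)}+\bar w$.

One cycle uses $k_j+1$ products with $A_j$.

**Theorem 3.5** *Let $A_0$ be positive semidefinite, $b\in\operatorname{range}(A)$ and $0<a\le\sigma(A)$. Assume (3.11) with $\tau=5$, or its variant from Theorem 3.4. Then the restarted SMS iteration is semi-convergent. Its limit $x^{(\infty)}$ satisfies*

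$$\|x^{(i)}-x^{(\infty)}\|_M\le20\,(0.9)^i\,\|Px^{(0)}-A^\dagger b\|_M ,$$

*where $M=H+aI$ and $P$ is the orthogonal projector onto $\operatorname{range}(A)$.*

*Proof* If $Ax=0$, then $x^*Hx=0$, so $Hx=0$ and $A^*x=0$; this is [1, Lemma 3.1]. Hence $\operatorname{range}(A)=\operatorname{null}(A)^\perp$, and $P$ commutes with $A$ and $M$.

Let $e=Px^{(i)}-A^\dagger b$, and let $w$ be the exact inner solution. Then $y=e+w=a(A+aI)^{-1}e$ lies in $\operatorname{range}(A)$. We have

$$a^2\|e\|^2=\|(A+aI)y\|^2\ge\|Ay\|^2+a^2\|y\|^2\ge2a^2\|y\|^2 ,$$

and so

$$\|y\|_M^2=a\operatorname{Re}\langle e,y\rangle\le2^{-1/2}a\|e\|^2\le2^{-1/2}\|e\|_M^2 .$$

Thus $\|y\|_M\le0.85\|e\|_M$ and $\|w\|_M\le1.85\|e\|_M$. Theorem 3.3 or 3.4 gives $\|\bar w-w\|_M\le0.014\|w\|_M$.

It follows that the next error $y+P(\bar w-w)$ has $M$-norm at most $0.9\|e\|_M$, and that $\|\bar w\|_M\le2\|e\|_M$. Summing the increments proves convergence and the estimate. The limit satisfies $Px^{(\infty)}=A^\dagger b$, so it solves (1.1). □

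**Corollary 3.6** *Let $A=A_1+\dots+A_m\neq0$ with $A_j\in\mathcal M(L,\theta)$ and $\theta<\pi/2$, and let $b\in\operatorname{range}(A)$. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme nonzero eigenvalues of $H$. Then the conclusion of Theorem 3.5 holds with $a=\gamma_{\min}$, with no inner systems to solve, and with*

$$O\Big(\log(2m)\sqrt{\gamma_{\max}/\gamma_{\min}}+(L/\gamma_{\min})^{\pi/(2\pi-2\theta)}\Big)$$

*sweeps through the terms per cycle. The constant depends only on $\theta$. If $L\le\sqrt{\gamma_{\min}\gamma_{\max}}$, the second summand can be omitted.*

*Proof* The sum has its numerical range in the same sector. By Lemma 2.1 it satisfies (1.2), so $\sigma(A)\ge\gamma_{\min}$. Use (3.12) with $\gamma=\gamma_{\max}$. The last claim holds because the exponent is less than one. □

The threshold $\sqrt{\gamma_{\min}\gamma_{\max}}$ is the HSS parameter of [1,3]. If no term exceeds it, products alone give the CG order up to the factor $\log(2m)$.

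## 4 Optimality of the convergence factor

Throughout this section, until Corollary 4.5, we take $A_0=aI$. Fix an arbitrary order $(j_1,\dots,j_N)$. Let $p(j,l)$ be the position of the $l$-th occurrence of $j$, with $p(j,0)=0$ and $p(j,k_j+1)=N+1$.

A *graded system* consists of a Hilbert space $V=V_0\oplus\dots\oplus V_{N+1}$ and operators $A_j$ on it that satisfy the bounds defining $\mathcal M(L_j,\theta_j)$ and

$$A_{j_p}(V_0\oplus\dots\oplus V_{p-1})\subseteq V_0\oplus\dots\oplus V_p,\qquad1\le p\le N.\tag{4.14}$$

We write $x_{[p]}$ for the component of $x$ in $V_p$. The first lemma is a version of the resisting oracle argument [14].

**Lemma 4.1** *Suppose that a graded system and a vector $x\ne0$ satisfy*

$$\langle Ax,x_{[p]}\rangle=0\quad(1\le p\le N+1),\qquad a\|x_{[N+1]}\|^2\ge\varepsilon^2\operatorname{Re}\langle Ax,x\rangle.\tag{4.15}$$

*Then, for each $n\ge2N+3$, every sequential method with this order has relative error at least $\varepsilon$ on some admissible system of dimension $n$.*

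*Proof* Compress all operators to the span of the $x_{[p]}$. This preserves the classes, (4.14) and (4.15). Now $\dim V_p\le1$ and $Ax\in V_0$. Extend $A_1,\dots,A_m$ by zero on a space $Z$ of dimension $n-\dim V\ge N+1$.

We build a unitary map $\Phi:V\oplus Z\to\mathbf C^n$ while running the method on the terms $\Phi A_j\Phi^*$ and the vector $b=\Phi Ax$. Initially $\Phi$ is defined on $V_0$. Before step $p$ it is defined on $V_0\oplus\dots\oplus V_{p-1}$ and on a subspace of $Z$. Extend it to at most one further direction of $Z$, so that the queried vector lies in its range. Then extend it isometrically to $V_p$. By (4.14), the answer to the query is now determined.

Treat the output $\bar x$ as one more query, and then complete $\Phi$. The output is orthogonal to $\Phi V_{N+1}$. Since $x_\star=\Phi x$, we obtain $\|\bar x-x_\star\|_H^2\ge a\|x_{[N+1]}\|^2\ge\varepsilon^2\|x_\star\|_H^2$. □

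The next lemma gives the known Krylov exponent for a single term, in the form we need.

**Lemma 4.2** *For every $j$, condition (4.15) can be satisfied with*

$$\varepsilon=\tfrac13\exp\big(-(k_j+1)(4a/L_j)^{\beta_j}\big).$$

*Proof* Set the other terms to zero and suppress $j$. On $\ell^2(\mathbf Z)$ let $(Ex)_i=x_{i-1}$, and take

$$A_j=-\tfrac L4\,E\,(I-E^{-1})^{1+\nu}.$$

This operator is normal. Its symbol on $|\zeta|=1$ is $\frac L4|1-\zeta|^2(1-\bar\zeta)^{\nu-1}$, which has modulus at most $L$ and argument in $[-\theta,\theta]$.

Assign the indices $i\le0$ to $V_0$, the index $l\in\{1,\dots,k\}$ to $V_{p(j,l)}$, and the indices $i>k$ to $V_{N+1}$. Since $(A_jx)_i$ involves only $x_{i-1},x_i,x_{i+1},\dots$, condition (4.14) holds.

Choose $q\in(0,1)$ with $\frac L4q^{-1}(1-q)^{1+\nu}=a$, and let $x_i=q^{|i|}$. Then $(Ax)_i=0$ for $i\ge1$. Direct summation gives

$$\|x-Ex\|^2\le2(1-q)^2\|x\|^2,\qquad\|x_{[N+1]}\|^2\ge\tfrac12q^{2k+2}\|x\|^2 .$$

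By Hölder's inequality,

$$\operatorname{Re}\langle A_jx,x\rangle\le\tfrac L4\|x-Ex\|^{1+\nu}\|x\|^{1-\nu}\le2a\|x\|^2 .$$

Hence (4.15) holds with $\varepsilon=q^{k+1}/\sqrt6$. Finally, writing $q=e^{-r}$, we have $4a/L\ge(2\sinh(r/2))^{1+\nu}\ge r^{1+\nu}$. □

The two sums in (1.3) require all the terms to cooperate against an arbitrary order. We obtain such a system by duality, from exponential weights of the type used by Combes and Thomas [8].

**Lemma 4.3** *If*

$$\sum_{j\in J}L_j(\tau/k_j)^2+\sum_{j\notin J}L_j\tau/k_j\ge a/2,\tag{4.16}$$

*then (4.15) can be satisfied with $\varepsilon=e^{-16\tau}$.*

*Proof* Consider the real finite-dimensional graded systems in which $A_j$ is symmetric for $j\in J$ and skew-symmetric for $j\notin J$. With such a system and a vector $x$ associate the point

$$(c_0,\dots,c_{N+1},w),\qquad c_p=\langle Ax,x_{[p]}\rangle,\quad w=a\|x_{[N+1]}\|^2 .$$

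By scaling $x$ and taking direct sums, these points form a convex cone. It suffices to show that this cone meets the convex set

$$\{c_1=\dots=c_{N+1}=0,\ w>\varepsilon^2c_0\}.$$

Suppose that it does not.

*Step 1: separation.* There is a nonzero functional $\sum_pT_pc_p-\eta w$ that is nonnegative on the cone and nonpositive on the second set. The latter property forces $\eta\ge0$ and $T_0=\varepsilon^2\eta$. Testing with $A=aI$ gives $T_p\ge0$ and $T_{N+1}\ge\eta$. Thus $\max_pT_p>0$, $T_0\le\varepsilon^2\max_pT_p$, and

$$\Big\langle Ax,\sum_pT_px_{[p]}\Big\rangle\ge0\tag{4.17}$$

for all our systems and all $x$.

Adding a positive constant to every $T_p$ preserves (4.17). We may therefore assume that $T_p=e^{2g_p}$ with $\max_pg_p-g_0=t:=10\tau$. We now construct a system that violates (4.17).

*Step 2: the vector.* Call $p\ge1$ a *record* if $g_p>\max_{q<p}g_q$. For a record put

$$I_p=\Big[\max_{q<p}g_q,\ g_p\Big]\subseteq[g_{p-1},g_p].$$

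In their natural order these intervals tile an interval of length $t$. Place masses $m_p^-,m_p^+\ge0$ at $g_{p-1}$ and $g_p$, with the same total mass and mean as Lebesgue measure on $I_p$. Every convex function $\phi$ lies below its chord, so

$$m_p^-\phi(g_{p-1})+m_p^+\phi(g_p)\ge\int_{I_p}\phi(g)\,dg.\tag{4.18}$$

Let $V$ have an orthonormal basis consisting of vectors $v_p^-\in V_{p-1}$ and $v_p^+\in V_p$, one pair for each record. Put

$$x=\sum_p\Big(\sqrt{m_p^-}\,e^{-g_{p-1}}v_p^-+\sqrt{m_p^+}\,e^{-g_p}v_p^+\Big),\qquad y=\sum_pT_px_{[p]} .$$

Then $\langle x,y\rangle=t$.

*Step 3: the terms.* Fix $j$, and divide the records into the $k_j+1$ groups

$$p(j,l)<p\le p(j,l+1),\qquad0\le l\le k_j .$$

The basis vectors of group $l$ lie in $V_{p(j,l)}\oplus\dots\oplus V_{p(j,l+1)}$. Hence every $A_j$ that is block diagonal with respect to these groups satisfies (4.14).

The intervals of a nonempty group tile an interval of some length $\ell>0$. Let $x'$ and $y'$ be the components of $x$ and $y$ in this group. Applying (4.18) to $e^{\pm2g}$ gives

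$$\langle x',y'\rangle=\ell,\qquad\|x'\|\,\|y'\|\ge\sinh\ell .$$

If $j\in J$, take the block $L_j\Pi$, where $\Pi$ is the orthogonal projector onto $x'/\|x'\|-y'/\|y'\|$. Then

$$\langle\Pi x',y'\rangle=-\tfrac12\big(\|x'\|\,\|y'\|-\ell\big)\le-\ell^3/12 .$$

If $j\notin J$, take the block $L_j\Omega$, where $\Omega$ rotates the plane of $x'$ and $y'$ by a right angle and vanishes on its orthogonal complement. With the suitable orientation,

$$\langle\Omega x',y'\rangle=-\big(\|x'\|^2\|y'\|^2-\ell^2\big)^{1/2}\le-\ell^2/\sqrt3 .$$

For each $j$ there are at most $2k_j$ lengths $\ell$, and their sum is $t$. By convexity, $t=10\tau$ and (4.16),

$$\frac{\langle Ax,y\rangle}{t}\le a-\sum_{j\in J}\frac{L_jt^2}{48k_j^2}-\sum_{j\notin J}\frac{L_jt}{2\sqrt3\,k_j}<0 .$$

This contradicts (4.17). □

**Theorem 4.4** *If $F(\tau)\ge a$ and $n\ge2N+3$, then every sequential method with $k_j\ge1$ products with $A_j$ has relative error at least $\frac13e^{-16\tau}$ on some system with $A_0=aI$ and $A_j\in\mathcal M(L_j,\theta_j)$.*

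*Consequently, if $F(\tau_\star)=a$ and $\tau_\star\le\min_jk_j$, then the optimal worst-case relative error obeys (1.4) with $c=\cos^2\bar\theta/101$.*

*Proof* If (4.16) holds, use Lemmas 4.1 and 4.3. Otherwise $L_j(\tau/k_j)^{1+\nu_j}\ge a/2$ for some $j\in J$. Then $(k_j+1)(4a/L_j)^{\beta_j}\le16\tau$, and Lemmas 4.1 and 4.2 apply. The upper bound in (1.4) is Theorem 3.3 with $\tau=c\tau_\star$. □

The hard systems have $\sigma(A)\ge a$ and $H\preceq H+aI\preceq2H$. Adjoining a zero row and column shows that the lower bound persists, up to a factor $\sqrt2$, for the singular systems of Theorem 3.5.

Minimizing over the $k_j$ gives the total cost in closed form.

**Corollary 4.5** *Put $\kappa_j=L_j/a$ and*

$$\mathcal C=\sum_{j\in J}\kappa_j^{\beta_j}+\Big(\sum_{j\in J}\kappa_j^{1/3}\Big)^{3/2}+\Big(\sum_{j\notin J}\kappa_j^{1/2}\Big)^2 .$$

*Assume $\mathcal C\ge m$ and $0<\varepsilon\le1/9$. Let $N_\varepsilon$ be the least number of products with which a sequential method guarantees relative error at most $\varepsilon$, in all dimensions and for all $A_0$ with $\mathcal H(A_0)\succeq aI$. Then $N_\varepsilon+m$ has the exact order $\mathcal C\log(1/\varepsilon)$, with constants depending only on $\bar\theta$.*

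*Proof* After adding at most $m$ idle products, we may assume that all $k_j\ge1$. Theorem 4.4 and continuity give $F(\tau)\le a$ for

$$\tau=\tfrac1{16}\log\tfrac1{3\varepsilon}\ge\tfrac1{32}\log\tfrac1\varepsilon .$$

The maximum in (1.3) gives $k_j\ge\tau\kappa_j^{\beta_j}$ for $j\in J$. By Hölder's inequality, the two sums in (1.3) show that $\sum_jk_j$ is at least $\tau$ times the second summand of $\mathcal C$, and at least $\tau$ times the third. Hence $\sum_jk_j\ge\tau\mathcal C/3$.

Conversely, let $\tau=\log(3/\varepsilon)$ and $\tau'=303\,\tau\sec^2\bar\theta$. Choose

$$k_j=\Big\lceil\tau'\Big(1+\kappa_j^{\beta_j}+\kappa_j^{1/3}\Big(\sum_{i\in J}\kappa_i^{1/3}\Big)^{1/2}\Big)\Big\rceil\quad(j\in J),$$

$$k_j=\Big\lceil\tau'\Big(1+\kappa_j^{1/2}\sum_{i\notin J}\kappa_i^{1/2}\Big)\Big\rceil\quad(j\notin J).$$

Then $F(\tau')\le3a$, so (3.11) holds and Theorem 3.3 applies. Moreover, $\sum_jk_j\le\tau'(m+\mathcal C)+m$. □

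## 5 Connections to Krylov subspace methods

When $A$ is available only as a sum, one product with $A$ costs one *sweep*, that is, $m$ products with terms. We compare the two ways of spending these products.

**Theorem 5.1** *Let $A_0=aI$ and $A_1,\dots,A_m\in\mathcal M(L,\theta)$. Put $\kappa=mL/a$ and $\beta=\pi/(2\pi-2\theta)$, and assume $\kappa\ge1$ and $0<\varepsilon\le1/9$. For relative error $\varepsilon$, in the worst case over all dimensions, the following hold up to an additive constant and factors depending only on $\theta$:*

(a) *If $\theta<\pi/2$, the optimal sequential method needs $\big(\sqrt\kappa+(\kappa/m)^\beta\big)\log(1/\varepsilon)$ sweeps.*

(b) *If $\theta=\pi/2$, it needs $\kappa\log(1/\varepsilon)$ sweeps.*

(c) *The optimal deterministic method that uses only products with $A$ needs $\kappa^\beta\log(1/\varepsilon)$ sweeps.*

*Proof* Parts (a) and (b) are Corollary 4.5 with $\kappa_j=\kappa/m$, since its lower bound uses only $A_0=aI$. For (c), note that $A-aI$ ranges over all of $\mathcal M(mL,\theta)$, because every matrix in this class can be divided into $m$ equal terms. Apply Corollary 4.5 to this single term. □

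For fixed $0<\theta<\pi/2$, the worst-case gain over all methods in (c), including GMRES, has the order

$$\min\{m^\beta,\ \kappa^{\beta-1/2}\}.$$

The CG order is reached as soon as $m\ge\kappa^{\theta/\pi}$. At the two extreme angles there is no gain in order. For $\theta=0$ this agrees with [16]. Thus the phenomenon does not appear if terms are classified only as Hermitian or as general positive semidefinite matrices.

The comparison concerns methods without adjoints. The hard terms in Lemma 4.3 are symmetric or skew-symmetric, so the two sums in (1.3) remain necessary even when adjoint products are allowed.

## 6 Several examples

First consider the Hermitian and skew-Hermitian splitting of an arbitrary consistent positive semidefinite system. Take $A_0=0$, $A_1=\mathcal H(A)$ and $A_2=\mathcal S(A)$. Theorem 3.5 gives semi-convergence with

$$O\Big(1+\sqrt{\|\mathcal H(A)\|/\sigma(A)}\Big)\qquad\text{and}\qquad O\big(1+\|\mathcal S(A)\|/\sigma(A)\big)$$

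products per cycle with the two parts, respectively. Taking $A_0=\mathcal S(A)$ instead, the first count bounds both the products with $\mathcal H(A)$ and the shifted skew-Hermitian solves. For positive definite systems, with $\lambda_{\min}(H)$ in place of $\sigma(A)$, these are the orders in [7,10].

No null-space condition is needed here. Consider

$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus0\qquad\text{and}\qquad\begin{pmatrix}1&1\\-1&0\end{pmatrix}\oplus0 .$$

Both matrices violate (1.2), and Theorem 3.5 applies to both. For the first, the HSS iteration matrix has the eigenvalues $(\alpha\mp\imath)/(\alpha\pm\imath)$, so HSS is not semi-convergent for any $\alpha>0$. For the second, HSS is semi-convergent. Indeed, its leading block is nonsingular, and the null space of the Hermitian part of that block contains no eigenvector of the skew-Hermitian part, which is the convergence criterion of [2]. So (1.2) is sufficient for HSS but, contrary to [1, Theorem 3.4], not necessary.

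Next let $C_\ell$ be the cyclic shift of order $\ell\ge2$. Up to a factor two, $I-C_\ell$ is the periodic convection-diffusion matrix of [1, Sect. 6] at mesh Reynolds number one. It is normal, with eigenvalues $1-e^{2\pi\imath i/\ell}$, so it belongs to $\mathcal M(2,\pi/2-\pi/\ell)$.

Let $A$ be the Laplacian of a directed graph that is an edge-disjoint union of $m$ cycles of length at most $\ell$. This matrix is singular, and the products in one sweep visit each edge once. For fixed $\ell$, Corollary 3.6 gives

$$O\Big(\log(2m)\sqrt{\gamma_{\max}/\gamma_{\min}}+\gamma_{\min}^{-\ell/(\ell+2)}\Big)$$

sweeps per restart cycle. Here $\gamma_{\max}$, which is at least the largest out-degree, appears only under the square root. The sector bound for GMRES has the order $(\gamma_{\max}/\gamma_{\min})^{\ell/(\ell+2)}$.

## 7 Concluding remarks

For deterministic methods with a predetermined order, and under the restriction $\tau_\star\le\min_jk_j$, the function (1.3) determines how often each term of a positive semidefinite splitting must be applied. The null-space condition (1.2) is not needed for semi-convergence. Imposed on the individual terms, with a uniform angle, it is what allows their costs to accumulate at the CG rate.

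Several questions remain. Our lower bound does not cover random or data-dependent orders, and we do not know whether the logarithm in Theorem 3.4 is necessary. The SMS iteration requires bounds on the norms, the angles and $\sigma(A)$. As stated it also uses long recurrences, whose vector operations we have not counted. An implementation with little storage and a numerical study are left for future work.
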